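# Sharp coverage error of bootstrap confidence intervals for the smoothed median

Claude

*Autonomous unpublished manuscript*

## Summary

The univariate smoothed median of Brown, Hall & Young (2001) was designed for use with the bootstrap. For densities with a bounded and integrable derivative, its authors bounded the coverage error of one-sided percentile-$t$ and calibrated percentile intervals by $o(n^{-1/2})$. We find the true size of these errors under ordinary resampling, with tied pairs left out of the objective function. If the density is merely bounded, the calibrated percentile interval has error $O(n^{-1})$, with an explicit leading term. The percentile-$t$ interval is sensitive to smoothness near the true parameter. For a bounded density that is Hölder of order $\nu$ there, its error is $O(n^{-(1+\nu)/2})$, $O(n^{-1}\log n)$ or $O(n^{-1})$ according as $0<\nu<1$, $\nu=1$ or $\nu>1$. None of these rates can be improved.

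*Some key words:* Bootstrap; Calibration; Coverage error; Edgeworth expansion; Percentile-$t$; Smoothed median; $U$-statistic.

## 1. Introduction

The smoothed median of $X_1,\ldots,X_n$ minimises $\sum_{i<j}\{(X_i-\theta)^2+(X_j-\theta)^2\}^{1/2}$. It is robust and needs no bandwidth, and its variance can be estimated root-$n$ consistently. The main result of Brown et al. (2001), their Theorem 4, gives asymptotic normality when the density $f$ is bounded. When $f'$ is bounded and integrable it gives one-term Edgeworth expansions with remainder $o(n^{-1/2})$, and the same bound for the coverage error of two bootstrap intervals. We know of no later sharpening of that theorem.

For smooth functions of means, both intervals have error $O(n^{-1})$ (Hall, 1992, Ch. 3). Second-order correctness of the bootstrap was proved for Studentised $U$-statistics by Helmers (1991), and for regression $M$-estimators by Lahiri (1992) and Das & Lahiri (2019). Expansions with remainder $O(n^{-1})$ or $o(n^{-1})$ are available for $U$-statistics (Callaert et al., 1980; Bickel et al., 1986) and general symmetric statistics (Bentkus et al., 1997; Götze & Bloznelis, 2021).

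These results do not settle the present problem. The variance estimator involves a singular kernel, evaluated at a random point, whose second moment is infinite whenever $f$ is continuous and positive at the true parameter. The difficulty is related to the effect of inliers on the spatial median, studied by Brown et al. (1997).

We define the intervals in § 2 and expand their coverage probabilities in § 3. In § 4 we deduce rates and show that they are sharp. It emerges that calibration attains the classical rate for every bounded density, whereas Studentising need not. In § 5 we show that the way in which ties are handled can matter at order $n^{-1/2}$. The longer proofs are in the Appendix. Throughout, the data are univariate and Monte Carlo error is ignored.

## 2. The estimator and the intervals

Let $X_1,\ldots,X_n$ be independent, with distribution $F$ and bounded density $f$. Put $r_t=\{(y-t)^2+(y'-t)^2\}^{1/2}$ and, for $y\ne y'$,

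$$h_t(y,y')=\frac{y+y'-2t}{2r_t},\qquad k_t(y,y')=-\partial_th_t(y,y')=\frac{(y-y')^2}{2r_t^3}.$$

Both kernels are taken to be zero when $y=y'$. Write $U(H)$ for the average of $H(X_i,X_j)$ over $i\neq j$. For a distribution $P$, write $Pe=\int e\,dP$ and $P^2H=\iint H\,dP\,dP$.

The smoothed median $\hat\theta$ solves $U(h_t)=0$, and its target $\theta_0$ solves $F^2h_t=0$. As in Brown et al. (2001), define

$$\hat\sigma_1^2=\frac4n\sum_i\Big\{\frac1{n-1}\sum_{j\ne i}h_{\hat\theta}(X_i,X_j)\Big\}^2,\qquad\hat\sigma=\frac{\hat\sigma_1}{U(k_{\hat\theta})},\qquad T=\frac{n^{1/2}(\hat\theta-\theta_0)}{\hat\sigma}.$$

Resamples are drawn with replacement. Our convention for $y=y'$ removes tied pairs from the objective function, in line with the restriction to nonoverlapping pairs in § 2 of Brown et al. (2001). If all values in a resample coincide, $\hat\theta^*$ is their common value, and an undefined $T^*$ is set to zero.

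Fix $0<\alpha<1$ and consider intervals $(-\infty,\hat t_\alpha]$. The percentile-$t$ limit is $\hat t_\alpha=\hat\theta-n^{-1/2}\hat\sigma\hat x$, where $\hat x$ is the conditional $(1-\alpha)$-quantile of $T^*=n^{1/2}(\hat\theta^*-\hat\theta)/\hat\sigma^*$.

The calibrated percentile limit is the conditional $\hat\beta$-quantile of $\hat\theta^*$. Here $\hat\beta$ is the conditional $\alpha$-quantile of $\mathrm{pr}(\hat\theta^{**}\le\hat\theta\mid\mathscr X^*)$, where $\mathscr X^*$ is a resample and $\hat\theta^{**}$ is computed from a resample of $\mathscr X^*$.

## 3. Theoretical properties

Take $\theta_0=0$ without loss of generality. Let $g_{P,t}(y)=2\{Ph_t(y,\cdot)-P^2h_t\}$, and define the following functions of $(P,t)$:

$$s=(Pg_{P,t}^2)^{1/2},\qquad v=P^2k_t,\qquad A=\frac{Pg_{P,t}^3}{s^3},\qquad B=\frac{2P^2\{g_{P,t}(y)g_{P,t}(y')h_t\}}{s^3},$$

$$C=\frac{2P^2\{g_{P,t}(y)k_t\}}{sv},\qquad D=\frac{s}{2v^2}\,(\partial_tv)(P,0).$$

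Omitted arguments are $(F,0)$. Write $g=g_{F,0}$, $v(t)=v(F,t)$, $v_0=v(0)$, $\sigma_1=s(F,0)$ and $\sigma=\sigma_1/v_0$. We need the polynomials

$$p(x)=\tfrac16(A+3B)(1-x^2)+(C+D)x^2,\qquad q_0(x)=\tfrac16A(2x^2+1)+\tfrac12B(x^2+1),$$

$$q(x)=q_0(x)-(C+D)x^2,\qquad q_{\rm c}(x)=\tfrac16A(x^2+2)+B.$$

A dot denotes differentiation in the least favourable direction (Efron, 1987). That is, $\dot\Lambda$ is the derivative of $\Lambda(F_u,u\sigma)$ at $u=0$, where $dF_u=(1+ug/\sigma_1)\,dF$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, let $z=\Phi^{-1}(1-\alpha)$, and put

$$\Gamma(t)=\int_0^t\{v(2t)-v(t+u)-v(t)+v(u)\}\,du,\qquad\Gamma_n=n^{1/2}\sigma_1^{-1}\Gamma(n^{-1/2}z\sigma).$$

For $0<\nu\le1$, condition $(H_\nu)$ is that $f$ is Hölder of order $\nu$ in a neighbourhood of zero. For $1<\nu<2$, it is that $f'$ is Hölder of order $\nu-1$ there. Let $\delta_n$ equal $n^{-(1+\nu)/2}$, $n^{-1}\log n$ or $n^{-1}$ according as $\nu<1$, $\nu=1$ or $\nu>1$. The quantity $D$ is used only under $(H_\nu)$.

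**Theorem 1.** *Suppose that $f$ is bounded and $\theta_0=0$, and let the intervals be as in § 2.*

(a) *Uniformly in $x$, $\mathrm{pr}(n^{1/2}\hat\theta\le\sigma x)=\Phi(x)+O(n^{-1/2}\log n)$.*

(b) *Under $(H_\nu)$, uniformly in $x$,*

$$\mathrm{pr}(n^{1/2}\hat\theta\le\sigma x)=\Phi(x)+n^{-1/2}p(x)\phi(x)+O(\delta_n),\tag{1}$$

$$\mathrm{pr}(T\le x)=\Phi(x)+n^{-1/2}q(x)\phi(x)+O(\delta_n).\tag{2}$$

(c) *For the calibrated percentile interval there is a $\delta>0$ such that*

$$\mathrm{pr}(\theta_0\le\hat t_\alpha)=\alpha+n^{-1}z\,\dot q_{\rm c}(z)\phi(z)+O(n^{-1-\delta}).\tag{3}$$

(d) *For the percentile-$t$ interval and every $\eta>0$,*

$$\mathrm{pr}(\theta_0\le\hat t_\alpha)=\alpha-\Gamma_n\phi(z)+O(n^{-1+\eta}).\tag{4}$$

*If $(H_\nu)$ holds for some $\nu>0$, there is a $\delta>0$ such that*

$$\mathrm{pr}(\theta_0\le\hat t_\alpha)=\alpha+\{n^{-1}z\,\dot q(z)-\Gamma_n\}\phi(z)+O(n^{-1-\delta}).\tag{5}$$

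The hypotheses of Brown et al. (2001, Theorem 4(b), (c)) imply $(H_1)$. Under them, the remainders in (1) and (2) are therefore $O(n^{-1}\log n)$. Part (c) needs only the hypothesis that they used for asymptotic normality.

The constant $B$ is absent from their coefficients, because their outline proof discards the degenerate part of $U(h_0)$. It vanishes for symmetric $f$, but the last example in § 4 shows that it does not vanish in general.

The two intervals differ for a simple reason. The event $\hat\theta^*\le\theta_0$ involves the estimating function only at $\theta_0$. The percentile-$t$ method compares its curvature on two adjacent intervals of length about $n^{-1/2}|z|\sigma$, and $\Gamma_n$ measures the discrepancy.

## 4. Rates and their sharpness

**Theorem 2.** *Assume the conditions of Theorem 1.*

(a) *The percentile-$t$ coverage error is $o(n^{-1/2})$ if $f$ is continuous at zero, and $O(\delta_n)$ under $(H_\nu)$.*

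(b) *Let $z\ne0$. If $f(y)\propto\exp(-|y|^\nu)$ with $0<\nu\le1$, that error is asymptotic to a nonzero multiple of $\delta_n$. If $f$ has one-sided limits $f_0\pm f_1$ at zero, with $f_1/f_0$ nonzero and sufficiently small, it is asymptotic to a nonzero multiple of $n^{-1/2}$.*

(c) *If $z\notin\{0,\pm2\}$, there is an infinitely differentiable $f$ for which the errors of both intervals are asymptotic to nonzero multiples of $n^{-1}$.*

*Proof.* Put $\mathcal Dw=\int_0^1\{w(2)-w(1+u)-w(1)+w(u)\}\,du$. This functional annihilates linear functions and is positive on strictly convex ones. Apply it to $t\mapsto k_t(y,y')$ and call the result $J(y,y')$. Then $J$ is locally integrable, is $O(r_0^{-3})$ at infinity and has integral zero. By homogeneity,

$$\Gamma(t)=t|t|\iint J(y,y')\{f(ty)f(ty')-f(0)^2\}\,dy\,dy'.\tag{6}$$

The integral is $o(1)$ under continuity. Under $(H_\nu)$ it is $O(|t|^\nu)$ for $\nu<1$ and $O(|t|\log|t|^{-1})$ for $\nu=1$. For $\nu>1$, Lemma 1 in the Appendix gives $\Gamma(t)=\frac12v''(0)t^3+o(|t|^3)$. Part (a) follows from (4) and (5).

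For (b), direct integration gives $\int(k_t-k_0)\,dy'=-\log|1-t/y|$. Hence $J_1(y)=\int J\,dy'=-\mathcal D\log|y-\cdot|$, which is asymptotic to $1/(2y^2)$ at infinity. For $0<\nu<1$ and $t>0$,

$$-\int_0^\infty y^\nu\log|1-t^2/y^2|\,dy=\frac{\pi\tan(\pi\nu/2)}{1+\nu}\,t^{1+\nu},$$

so $\int|y|^\nu J_1(y)\,dy>0$. By dominated convergence, the integral in (6) is asymptotic to $-2f(0)^2|t|^\nu\int|y|^\nu J_1(y)\,dy$.

For $\nu=1$ it equals $2f(0)\int J_1(y)\{f(ty)-f(0)\}\,dy+O(|t|)$, which is asymptotic to $-2f(0)^2|t|\log|t|^{-1}$. For a jump, its one-sided limits are $\pm2f_0f_1\int\mathrm{sgn}(y)J_1(y)\,dy+O(f_1^2)$, and the last integral equals $\mathcal D(-2t\log t)\ne0$.

For (c), let $f$ be a symmetric mixture of two smooth bumps whose supports shrink to $\pm1$. The kernels are smooth near these points, so all our coefficients converge to those of the two-point law, computed with $h_t(\pm1,\pm1)=\pm2^{-1/2}$. For that law $\sigma=2$, and $F_u$ gives mass $(1\pm u)/2$ to $\pm1$. Also $v(F_u,t)\propto(1-u^2)(1+t^2)^{-3/2}$ and, to first order, $A=C=-2u$ and $B=t$. Thus

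$$\dot A=\dot C=-2,\qquad\dot B=2,\qquad\dot D=0,\qquad n\Gamma_n\to-6z^3.$$

The coefficients of $n^{-1}\phi(z)$ in (3) and (5) therefore approach $z(4-z^2)/3$ and $z(2+25z^2)/3$. □

## 5. Interpolated resampling

Brown et al. (2001, § 3) suggest another way of avoiding ties. They resample from the distribution $\tilde F$ that spreads mass $1/(n-1)$ uniformly over each gap between successive order statistics. Our reason for not doing so is the following result, proved in § A.6.

**Theorem 3.** *Let $f$ be bounded and positive everywhere, let $\theta_0=0$, and assume $(H_\nu)$ for some $\nu>0$. If resamples are drawn from $\tilde F$ and $T^*$ is centred at $\hat\theta$, the percentile-$t$ interval satisfies*

$$\mathrm{pr}(\theta_0\le\hat t_\alpha)=\alpha-\frac{1-2F(0)}{(2n)^{1/2}\sigma_1}\,\phi(z)+o(n^{-1/2}).$$

With this scheme and centring, and for such densities, the percentile-$t$ conclusion of their Theorem 4(c) therefore holds only if $\theta_0$ is also the median, as it is under symmetry. We do not study calibration based on $\tilde F$.

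## Appendix

### *Proofs of Theorems 1 and 3*

### A.1. *Preliminaries*

The letter $K$ denotes a generic constant, absolute when it occurs in an exponent. The influence function of $s/v$ at $(F,0)$, with $t$ held fixed, is

$$\ell_0(y)=\sigma\Big[\frac{g(y)^2+4F\{g\,h_0(y,\cdot)\}-3\sigma_1^2}{2\sigma_1^2}-\frac{2Fk_0(y,\cdot)-2v_0}{v_0}\Big].$$

**Lemma 1.** (i) *Under $F$, the pair $(g,\ell_0)$ has a nonsingular covariance matrix, the law of $g$ has an absolutely continuous component, and the kernel $h_0$ has infinite rank.*

(ii) *We have $v(t)-v_0=O(|t|\log|t|^{-1})$. The functions $s,A,B$ at $(F,t)$ are differentiable at $t=0$, with Taylor remainder $O(t^2\log|t|^{-1})$.*

(iii) *Under $(H_\nu)$, $v'(t)-v'(0)$ is $O(|t|^\nu)$ if $\nu<1$ and $O(|t|\log|t|^{-1})$ if $\nu=1$, while $v''$ is continuous near zero if $\nu>1$. For $\nu<1$ the same holds with $F^2\{g(y)k_t\}$ in place of $v(t)$. For $\nu<\frac12$, $C(F,t)$ is differentiable at zero with remainder $O(|t|^{1+\nu})$.*

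*Proof.* (i) Both $g$ and $\ell_0$ are analytic on each open half-line, and $F$ charges both half-lines. A linear relation valid almost surely would thus hold for all $y\ne0$. But as $y\to\pm\infty$, $g\to\pm1$ and $\ell_0\to\sigma(1+\sigma_1^2)/(2\sigma_1^2)>0$. Both functions have mean zero, so the first assertion follows. Since $g$ is continuous, it is nonconstant on some half-line, which gives the second.

A linear relation among the functions $h_0(\cdot,y_j)$, for distinct $y_j>0$, would extend analytically to $\mathrm{Re}\,y>0$. This is impossible, since only the $j$th function is unbounded as $y\to iy_j$.

(ii) The bounds $k_t\le1/r_t$ and $|\partial_tk_t|\le K/r_t^2$ give $F^2|k_t-k_0|=O(|t|\log|t|^{-1})$ and $F^2(h_t-h_0)^2=O(t^2\log|t|^{-1})$. Now expand the products of kernels that define $s,A,B$.

(iii) Let $I(t)=\iint k_t\varphi$, where $\varphi$ is bounded, integrable and $\nu$-Hölder near the origin. As in (6),

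$$I(t+d)-2I(t)+I(t-d)=d\iint(k_1-2k_0+k_{-1})\{\varphi(t+dy,t+dy')-\varphi(t,t)\}.$$

For small $t$ and $d>0$ this is $O(d^{1+\nu})$, or $O(d^2\log d^{-1})$ if $\nu=1$. Telescoping the difference quotients along $d,d/2,\ldots$ shows that $I'$ exists and has the stated modulus. For $\nu>1$, localise $\varphi$ smoothly and move one derivative onto it. Since $|g'(y)|=O(\log|y|^{-1})$ near zero, the weight $g(y)$ is allowed when $\nu<1$.

Finally, $Fk_t(y,\cdot)-Fk_0(y,\cdot)$ is $O(|t/y|)$ for $|y|>2|t|$ and has only logarithmic singularities elsewhere. Its $L^2(F)$ norm is therefore $O(|t|^{1/2}\log|t|^{-1})$. Hence $F^2\{(g_{F,t}-g)(y)k_t\}$ is linear in $t$ up to $O(|t|^{3/2}\log|t|^{-1})$, which proves the assertion about $C$. □

To treat all levels of resampling together, call a distribution $P$, depending on $n$, *regular* if for a fixed $K_0$ and all intervals $I$,

$$|P(I)-F(I)|\le n^{-1/2}(\log n)^{K_0},\qquad P(I)\le(|I|+n^{-1})(\log n)^{K_0}.$$

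Call a quantity *negligible* if it is $O(n^{-j})$ for every $j$. Following Erdős et al. (2013), write $Y\prec b$ or $Y=O_\prec(b)$ if $\mathrm{pr}(|Y|>n^\eta b)$ is negligible for every $\eta>0$. All bounds are uniform over regular $P$ with given $K_0$. Inclusions between events are understood up to negligible probability.

Unless $P=F$ is specified, the sample now comes from a regular $P$. Its empirical distribution $\hat P$ is regular, with a larger $K_0$, except with negligible probability. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality and binomial tail bounds on cells of length $1/n$. Let $\theta=\theta_P$ solve $P^2h_t=0$, and centre $T$ at $\theta$. Then $\theta\prec n^{-1/2}$, and our convention on ties gives $\theta_{\hat P}=\hat\theta$ exactly.

Fix a sufficiently small $\epsilon>0$, and put $\gamma=4\epsilon$ and $\rho=n^{-1-\epsilon}$. Define $k_t^\circ$ and $k_t^\rho$ by replacing $r_t$ in $k_t$ by $\max(r_t,1/n)$ and $\max(r_t,\rho)$. Henceforth $v(P,t)$, $C(P,t)$ and $\sigma(P,t)=s(P,t)/v(P,t)$ are computed with $k_t^\circ$. For $P=F$ this changes them by $O(n^{-1})$, which will be immaterial. The function $v(t)$ keeps its meaning.

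Let $|e|_2$ be the $L^2(P)$ norm, and let $S(e)=n^{-1/2}\sum_i\{e(X_i)-Pe\}$. For a symmetric kernel $H$ put

$$g_H(y)=2\{PH(y,\cdot)-P^2H\},\qquad\psi_H=2H-2P^2H-g_H(y)-g_H(y'),$$

$$\|H\|=\sup_yP|H(y,\cdot)|+(P^2H^2)^{1/2}+n^{-1}\sup|H|.$$

By Giné et al. (2000, Proposition 2.4 and § 2.5), for a degenerate kernel $\psi$ and $p>2$, the $L^p$ norm of $\sum_{i<j\le m}\psi(X_i,X_j)$ is at most

$$K_p\big[m(P^2\psi^2)^{1/2}+m^{1/2}\sup_y\{P\psi(y,\cdot)^2\}^{1/2}+\sup|\psi|\big].\tag{A1}$$

The same proposition bounds a completely degenerate sum of order $j$ by $K_{p,j}n^{j/2}$ times the supremum of its kernel. From (A1) and Bernstein's inequality,

$$U(H)=P^2H+n^{-1/2}S(g_H)+O_\prec(n^{-1}\|H\|),\qquad S(e)\prec|e|_2+n^{-1/2}\sup|e|.\tag{A2}$$

Finally put $\hat s(t)=ns(\hat P,t)/(n-1)$, so that $\hat s(\hat\theta)=\hat\sigma_1$.

**Lemma 2.** *Let $t,t'\prec n^{-1/2}$ and $d=t'-t$.*

(i) *We have $\|k_t^\circ\|\prec1$, $\|k_t^\rho\|\prec n^\epsilon$ and*

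$$P^2|k_t^\rho-k_t^\circ|\prec n^{-1+\epsilon},\qquad P^2|k_{t'}^\circ-k_t^\circ|\prec|d|,\qquad P^2|k_{t'}^\rho-k_t^\rho|\prec n^{2\epsilon}|d|.$$

*In $L^2(P)$, both $Pk_t^\circ(y,\cdot)$ and $Pk_t^\rho(y,\cdot)$ are within $O_\prec(n^{-1/4})$ of $Fk_0^\circ(y,\cdot)$.*

(ii) *Even for arbitrary bounded $t$ and $t'$,*

$$P^2\Big|h_t-h_{t'}-\int_t^{t'}k_u^\circ\,du\Big|\prec n^{-1}|d|+n^{-2},\qquad\|h_{t'}-h_t\|\prec|d|+n^{-1}.$$

(iii) *Let $\Lambda$ be a smooth function of $s,v,A,B,C$. Then $\Lambda(P,t)-\Lambda(F,0)\prec n^{-1/2}$ and $\Lambda(P,t')-\Lambda(P,t)\prec|d|+n^{-2}$. Simultaneously in $t$,*

$$\Lambda(\hat P,t)=\Lambda(P,t)+n^{-1/2}S(e_\Lambda)+O_\prec(n^{-3/4}),$$

*where $e_\Lambda$ is the influence function at $(F,0)$ and $\sup|e_\Lambda|\prec1$.*

(iv) *With $s'=-Cv_0$, we have $\hat s(t')-\hat s(t)=s'd+O_\prec(n^{-1/2}|d|+n^{-2})$.*

*Proof.* Summing over dyadic shells gives $P\max\{r_t(y,\cdot),1/n\}^{-1}\prec1$ and

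$$P\max\{r_t(y,\cdot),1/n\}^{-2}\prec\max(|y-t|,1/n)^{-1},\qquad P^2\max(r_t,1/n)^{-2}\prec1.$$

The sections $h_t(y,\cdot)$ and $k_t^\circ(y,\cdot)$ have boundedly many monotone pieces. Integration by parts therefore gives

$$(P-F)h_t(y,\cdot)\prec n^{-1/2},\qquad(P-F)k_t^\circ(y,\cdot)\prec\min(1,n^{-1/2}/|y-t|).\tag{A3}$$

These bounds, with those on $k_t$ and $\partial_tk_t$, prove (i). The first kernel in (ii) is bounded, and vanishes unless $r_u<1/n$ for some $u$ between $t$ and $t'$. That set has $P^2$-measure $O_\prec(n^{-1}|d|+n^{-2})$ and sections of measure $O_\prec(n^{-1})$. This proves (ii), and the first two assertions of (iii) follow.

For the expansion in (iii), use Hoeffding's decomposition. The quantities $s,A,B$ involve only bounded kernels, and $v$ is covered by (A2). For $C$, put $e=g_{\hat P,t}-g_{P,t}\prec n^{-1/2}$ and write

$$\hat P^2(g_{\hat P,t}k_t^\circ)=\hat P^2(g_{P,t}k_t^\circ)+\hat P(e\,Pk_t^\circ)+\hat P\{e\,(\hat P-P)k_t^\circ\}.$$

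The first term is covered by (A2), the second is a $V$-statistic with kernel $O_\prec(1)$, and the third is $O_\prec(n^{-1})$ by (A3). Thus each functional is linear up to $O_\prec(n^{-1})$. By (i), its influence function is within $O_\prec(n^{-1/4})$ of $e_\Lambda$ in $L^2(P)$. A grid of mesh $n^{-2}$ gives simultaneity in $t$.

For (iv), use the identity

$$s(P,t')^2-s(P,t)^2=2P^2[(h_{t'}-h_t)\{g_{P,t'}(y)+g_{P,t}(y)\}].$$

Replace the sum in braces by $2g(y)$, apply (i), (ii) and (A3), and then substitute $\hat P$ for $P$. □

### A.2. *Expansions for $U$-statistics*

Let $\ell=e_{s/v}$ and $L=S(\ell)$. The total variation of $\ell$ is $O_\prec(1)$. Hence the covariance matrix of $(g,\ell)$ under $P$ is within $O_\prec(n^{-1/2})$ of the matrix in Lemma 1(i). Let $(G_1,G_2)$ be centred normal with the latter covariance, and let $\zeta(x)$ have the law of $G_2$ given $G_1=\sigma_1x$.

Call $H$ *admissible* if $\|H-h_0\|\prec n^{-1/2+\gamma}$, and write $V=n^{1/2}U(H)$. The next proof adapts the conditioning argument of Callaert et al. (1980), and the symmetrisation of Götze (1979) as used by Bickel et al. (1986).

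We use the following inequality of Esseen (1968). A random vector in $\mathbb R^d$ falls in a box with sides $a_j$ with probability at most $K_d\prod a_j$ times the integral of the modulus of its characteristic function over $\prod[-1/a_j,1/a_j]$.

**Lemma 3.** *For admissible $H$ and each $\eta>0$, $E\exp(i\lambda V+i\mu L)$ is negligible, uniformly in $|\lambda|+|\mu|\ge n^\eta$, $|\lambda|\le n^{11/10}$ and $|\mu|\le n^{1/3}$.*

*Proof.* Take $\eta$ small, and let sd denote standard deviation under $P$. We have $|Pe^{i\varphi}|^2=1-\mathrm{sd}(e^{i\varphi})^2$. The map $\varphi\mapsto\mathrm{sd}(e^{i\varphi})$ is 1-Lipschitz on $L^2(P)$, and $\mathrm{sd}(e^{i\varphi})\ge\frac12\mathrm{sd}(\varphi)$ if $\sup|\varphi|\le1$.

*Case 1: $|\lambda|\le n^{3/5}$.* Put $\Theta=\min(|\lambda|+|\mu|,n^{1/2})$ and $m=\lceil n^{1+\eta}\Theta^{-2}\rceil$. Let $W$ be the part of the degenerate term of $V$ with both indices at most $m$. By (A1),

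$$\lambda W\prec|\lambda|n^{-3/2}(m+n^{1/2+\gamma})\prec n^{-1/3}.$$

Expand $e^{i\lambda W}$ to order $j$, with expected remainder $O(n^{-j/4})$. This leaves polynomially many terms, each polynomially bounded and involving at most $2j$ of the first $m$ observations.

Given $X_{m+1},\ldots,X_n$, each of the other observations contributes a factor of modulus $|Pe^{i\varphi}|$, where

$$\varphi=n^{-1/2}(\lambda\tilde g+\mu\ell),\qquad\tilde g=g_H+(n-1)^{-1}\sum_{l>m}\psi_H(\cdot,X_l).$$

Rosenthal's inequality gives $|\tilde g-g|_2\prec n^{-1/2+\gamma}$. If $|\lambda|\le n^{1/2}/2$, nonsingularity of the covariance matrix yields $\mathrm{sd}(e^{i\varphi})\ge n^{-1/2}\Theta/K$. Otherwise the same bound follows from Cramér's condition for $g$ under $F$, which holds by Lemma 1(i), because $(P-F)\exp(in^{-1/2}\lambda g)\prec n^{-2/5}$. The product of the factors is at most $\exp(-n^\eta/K)$, and $j$ is arbitrary.

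*Case 2: $|\lambda|>n^{3/5}$.* Put $m=\lfloor\min(n/2,n^{5/2}\lambda^{-2})\rfloor$ and $w=2\lambda n^{-1/2}/(n-1)$. Then

$$m\ge n^{3/10}-1,\qquad w^2m\le Kn^{-1/2},\qquad nw^2m\ge n^{1/5}/K.$$

Let $\Xi=\sum_{i\le m}\{H(X_i,\cdot)-H(X_i',\cdot)\}$, where the $X_i'$ are independent copies, and define $\Xi_0$ likewise from $h_0$. Conditioning on the last $n-m$ observations and applying the Cauchy–Schwarz inequality gives

$$|E\exp(i\lambda V+i\mu L)|^2\le E|Pe^{iw\Xi}|^{n-m}.$$

Bounded variation gives $\sup|\Xi_0|\prec m^{1/2}$. Rosenthal's inequality in $L^2(P)$ gives $|\Xi-\Xi_0|_2\prec n^\gamma$. It is therefore enough to show that $\mathrm{sd}(\Xi_0)\ge m^{1/2}n^{-1/20}$ except with negligible probability, for then $|Pe^{iw\Xi}|^{n-m}\le\exp(-n^{1/10}/K)$.

Since $h_0$ has infinite rank, for any $d$ there are bounded continuous $e_1,\ldots,e_d$ such that $Y(y)=[\mathrm{cov}_P\{h_0(y,\cdot),e_l\}]_{l\le d}$ has nonsingular covariance when $P=F$. By weak convergence this holds uniformly for regular $P$ and large $n$. The norm of $\sum_{i\le m}\{Y(X_i)-Y(X_i')\}$ is at most $K\,\mathrm{sd}(\Xi_0)$, and its characteristic function is at most $\exp(-m|u|^2/K)$ near zero. Esseen's inequality bounds the exceptional probability by $O(n^{-d/20})$. □

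Below, $\pi$ denotes a polynomial depending only on $F$, not necessarily the same in different formulae. Define $s_H,A_H,B_H$ as in § 3, with $H$ in place of $h_t$.

**Lemma 4.** *Let $H$ be admissible, with $\xi=-n^{1/2}P^2H/s_H$ satisfying $|\xi|\le n^\gamma$. Let $\chi_u$, $u\in\mathbb R$, be symmetric kernels such that $\|\chi_u\|\prec n^\gamma$ and, for every regular $Q$,*

$$Q^2|\chi_u|\prec n^{-1+\gamma},\qquad Q^2|\chi_u-\chi_{u'}|\prec n^{-1+\gamma}|u-u'|.$$

*Put $a(u)=P^2\chi_u$. Then*

$$\mathrm{pr}\{V+U(\chi_L)\le0\}=\Phi\big[\Psi(H)-\sigma_1^{-1}Ea\{\zeta(\xi)\}\big]+O(n^{-1-\gamma}),$$

*where $\Psi(H)=\xi+\frac16n^{-1/2}(A_H+3B_H)(1-\xi^2)+n^{-1}\pi(\xi)$.*

*Proof.* Let $Z$ be independent of everything else, with a rapidly decreasing density whose Fourier transform is supported in $[-1,1]$. Replacing $L$ by $L'=L+n^{-3\gamma}Z$ changes $U(\chi_L)$ by $O_\prec(n^{-1-2\gamma})$. Let $V_0=V-EV$, and let $\kappa$ be the density of $n^{-3\gamma}Z$. The characteristic function of $V_0+U(\chi_{L'})$ is

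$$\int E\big[\kappa(u-L)\exp\{i\lambda V_0+i\lambda U(\chi_u)\}\big]\,du.$$

The range $|u|>n^\gamma$ contributes negligibly. Write $\kappa$ as a Fourier integral over $|\mu|\le n^{3\gamma}$. Since $H+n^{-1/2}\chi_u$ is admissible, Lemma 3 shows that the characteristic function is negligible for $n^\gamma\le|\lambda|\le n^{11/10}$.

For $|\lambda|\le n^\gamma$ it equals

$$Ee^{i\lambda V_0}+i\lambda E\{e^{i\lambda S(g)}U(\chi_{L'})\}+O(|\lambda|n^{-3/2+K\gamma}).\tag{A4}$$

In the first term, expand to second order in the degenerate part of $V_0$, which is $O_\prec(n^{-1/2})$. Separate identical, overlapping and disjoint pairs of indices, and use independence. With the same remainder, this gives

$$\exp(-\tfrac12\lambda^2s_H^2)\{1+\tfrac16n^{-1/2}(i\lambda s_H)^3(A_H+3B_H)+n^{-1}\pi(i\lambda)\}.$$

Here the coefficients of $n^{-1}$ are initially polynomials in $Pg_H^j$ for $j\le4$, in $P^2\{g_H(y)^jg_H(y')\psi_H\}$ for $j\le2$, and in $P^2\psi_H^2$ and $|P(g_H\psi_H)|_2^2$. We have replaced each by its value for $(F,h_0)$, from which it differs by $O_\prec(n^{-1/2+\gamma})$.

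For the second term of (A4), delete from the exponent the two observations on which a summand of $U(\chi_u)$ depends. This gives

$$E\{e^{i\lambda S(g)+i\mu L}U(\chi_u)\}=a(u)Ee^{i\lambda G_1+i\mu G_2}+O(n^{-1/2+K\gamma}P^2|\chi_u|).$$

By the Fourier representation of $\kappa$, that term may be replaced by $i\lambda E\{e^{i\lambda G_1}a(G_2+n^{-3\gamma}Z)\}$. The same representation shows that this expression is negligible for $n^\gamma\le|\lambda|\le n^{11/10}$. It is the Fourier–Stieltjes transform of

$$w\mapsto-\sigma_1^{-1}\phi(w/\sigma_1)E\{a(G_2+n^{-3\gamma}Z)\mid G_1=w\}.$$

The Berry–Esseen smoothing inequality now approximates the distribution function uniformly, by a function with bounded derivative. Remove $Z$ using the Lipschitz bounds, and evaluate at $w=\xi s_H$. □

Esseen's inequality with Lemma 3, and the last proof, give two concentration bounds. For all intervals $I$ and $I'$,

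$$\mathrm{pr}(V\in I,L\in I')\prec(|I|+n^{-11/10})\min(1,|I'|+n^{-1/3}),\tag{A5}$$

$$\mathrm{pr}\{V+U(\chi_L)\in I\}\prec|I|+n^{-1-\gamma}.\tag{A6}$$

Both remain true conditionally on any values of two observations. Indeed, as a statistic in the other $n-2$ observations, $U(H)$ has its kernel changed by $O(n^{-1}\sup|H|)$, which preserves admissibility, and $L$ changes by $O_\prec(n^{-1/2})$. The conditions on $\chi_u$ persist because adding two atoms of mass $1/n$ preserves regularity.

Next we evaluate $\Psi$. The quantity $s(\hat P,t)^2$ is a $V$-statistic with a bounded kernel. Apply Hoeffding's decomposition, expand the square root to second order, and write the square of the linear term as a $U$-statistic plus a constant. This gives

$$\hat s(t)=U(\omega_t)+O_\prec(n^{-3/2})$$

for a bounded kernel $\omega_t$. Its projection $g_{\omega_t}$ is the influence function of $s$ at $(P,t)$, so that $P(g_{P,t}g_{\omega_t})=s^2(A/2+B)$, evaluated at $(P,t)$. By (A3), both $n\{P^2\omega_t-s(P,t)\}$ and $P^2\{g(y)g(y')\omega_t\}$ are within $O_\prec(n^{-1/2})$ of constants.

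For $|x|\le\log n$ define

$$t_x(P)=\theta+n^{-1/2}x\,\sigma(P,\theta+n^{-1/2}x\sigma).$$

**Lemma 5.** (i) *Let $t=\theta$ and $j=0$, or let $t=t_x(P)$ and $j=1$. Put*

$$H=h_t+(t-\theta)k_t^\rho-n^{-1/2}x\omega_t,\qquad M=n^{1/2}P^2\{h_t+(t-\theta)k_t^\rho\}/s(P,t).$$

*Then $H$ is admissible and, for a constant $c_1$,*

$$\Psi(H)=x-(1+c_1xn^{-1/2})M+n^{-1/2}\{q_0(x;P,t)-jx^2C(P,t)\}+n^{-1}\pi(x)+O_\prec(n^{-5/4+\gamma}).$$

(ii) *Let $H$ and $H+\chi$ be admissible, with $\xi\prec1$ and $P^2\chi\prec n^{-1}$. Suppose that $|g_\chi|_2$ and $P^2\{g(y)g(y')\chi\}$ are $O_\prec(n^{-3/4})$. Then*

$$\Psi(H+\chi)-\Psi(H)=-\frac{n^{1/2}P^2\chi}{\sigma_1}\{1+O_\prec(n^{-1/2+\gamma})\}-\frac{\xi P(gg_\chi)}{\sigma_1^2}+O_\prec(n^{-5/4+\gamma}).$$

*Proof.* In (i), evaluate all functionals at $(P,t)$. By Lemma 2, $H$ is admissible, $M\prec n^{-1/2}$ and

$$g_H=g_{P,t}+n^{-1/2}x\{j(s/v)g_{k_t^\rho}-g_{\omega_t}\}+O_\prec(n^{-3/2+\epsilon}).$$

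Consequently there are constants $c_2,c_3,c_4$ such that

$$-n^{1/2}P^2H=s(x-M)+c_2x/n,\qquad s_H=s\{1+n^{-1/2}x(jC-A/2-B)+c_3x^2/n\},$$

both up to $O_\prec(n^{-5/4+\gamma})$, and $A_H+3B_H=A+3B+c_4xn^{-1/2}+O_\prec(n^{-3/4})$. Substitute these in $\Psi$.

In (ii), $s_H^2$ changes by $2P(gg_\chi)+O_\prec(n^{-5/4+\gamma})$, while $A_H$ and $B_H$ change by $O_\prec(n^{-3/4})$. Substitute again. □

### A.3. *Proof of part (a), formula (1) and part (c)*

First let $P=F$ and $t=n^{-1/2}x\sigma$. By monotonicity it is enough to consider $|x|\le\log n$. The event $\hat\theta\le t$ is the event $U(h_t)\le0$, so Lemma 4 applies with $\chi_u=0$ and $\xi=n^{1/2}\int_0^tv(u)\,du/s(F,t)$. Lemma 1(ii) gives (a).

Under $(H_\nu)$ we have $\partial_ts(F,t)=-(Cv)(F,t)=s'+O(|t|)$, with untruncated kernels. Thus $\xi=x+n^{-1/2}(C+D)x^2+O\{(1+|x|)^K\delta_n\}$, which gives (1).

Now let $P$ be any regular distribution. Let $\hat\Pi$ be the conditional probability that $\hat\theta^*\le\theta$, and put $Y=-\Phi^{-1}(\hat\Pi)$. Apply Lemma 4 to $\hat P$ and $h_\theta$. The corresponding $\xi$ is $-T_0$, where $T_0=n^{1/2}U(h_\theta)/\hat s(\theta)$.

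Let $e$ be a fixed function of bounded variation, and let $x$ be bounded. Invert $\Psi$ and use Lemma 2(iii). The event $Y+n^{-1}S(e)\le x$ then lies between the two events

$$T_0+n^{-1}S\{e+\tfrac16(x^2-1)e_{A+3B}\}\le x-\tfrac16n^{-1/2}(x^2-1)(A+3B)(P,\theta)+n^{-1}\pi(x)\pm Kn^{-1-\gamma}.$$

Multiply by $\hat s(\theta)$ and apply Lemmas 4 and 5, with $j=0$. Since $q_0(x)-\frac16(x^2-1)(A+3B)=q_{\rm c}(x)$, we obtain

$$\mathrm{pr}\{Y+n^{-1}S(e)\le x\}=\Phi\Big\{x+\frac{q_{\rm c}(x;P,\theta)}{n^{1/2}}+\frac{\pi(x)}n-\frac{xF(ge)}{n\sigma_1}\Big\}+O(n^{-1-\gamma}).\tag{A7}$$

Return to data from $F$, and let $x_1$ be the solution near $z$ of $x+n^{-1/2}q_{\rm c}(x)+n^{-1}\pi(x)=z$, with $\pi$ as in (A7). By Lemma 2, $n^{1/2}\hat\theta=S(g)/v_0+O_\prec(n^{-1/2})$. Together with Lemmas 1(ii) and 2(iii), this gives

$$q_{\rm c}(z;\hat F,\hat\theta)-q_{\rm c}(z)=n^{-1/2}S(e)+O_\prec(n^{-3/4}),\qquad e=e_{q_{\rm c}(z)}+v_0^{-1}\partial_tq_{\rm c}(z)\,g.$$

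This $e$ has bounded variation, and $F(ge)/\sigma_1=\dot q_{\rm c}(z)$. Formula (A7), used with $P=\hat F$ and no linear term, shows that

$$-\Phi^{-1}(\hat\beta)=x_1-n^{-1}S(e)+O_\prec(n^{-1-\gamma}).$$

By location equivariance, almost surely none of the finitely many possible values of $\hat\theta^*$ is zero. The coverage event therefore lies between $\{\hat\Pi<\hat\beta\}$ and $\{\hat\Pi\le\hat\beta\}$. Applying (A7) with $P=F$ proves (3).

### A.4. *The Studentised statistic*

Let $T_\circ$ and $T_\rho$ be the versions of $T$ computed with $k^\circ$ and $k^\rho$. Then $T_\rho-T_\circ\prec n^{-1+\epsilon}$. Fix $|x|\le\log n$ and write $t=t_x(P)$. Since $n^{1/2}(\hat\theta-\theta)=T_\circ\sigma(\hat P,\hat\theta)$, Lemma 2(iii) gives first $\hat\theta-t\prec n^{-1}+n^{-1/2}|T_\circ-x|$, and then

$$\hat\theta-t-xL/n\prec|x|n^{-5/4}+n^{-1/2}|T_\circ-x|.\tag{A8}$$

Put $R=n^{-5/4}+n^{-1/2}|T_\circ-x|$, and define the kernels

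$$\bar k_b=Ek^\rho_{b+x\zeta(x)/n},\qquad m_{a,b}=h_b-h_a+(b-a)\bar k_b.$$

Let $a,b,a',b'\prec n^{-1/2}$ and $d=|a'-a|+|b'-b|$. Lemma 2(i), (ii) yields, for every regular $Q$,

$$Q^2|m_{a,b}|\prec(|b-a|+n^{-1+\epsilon})^2,\qquad Q^2m_{a,b}=\int_a^b\{v(Q,b)-v(Q,u)\}\,du+O_\prec(n^{-3/2+\epsilon}),\tag{A9}$$

$$Q^2(m_{a',b'}-m_{a,b})=(a'-a)Q^2(k_a^\circ-k_b^\circ)+(b-a)Q^2(\bar k_{b'}-\bar k_b)+O_\prec(d^2+n^{-1+\epsilon}d+n^{-2}).\tag{A10}$$

These relations also hold with $k^\rho$ or $k^\circ$ in place of $\bar k$.

Consider the process

$$Z(b)=n^{1/2}U\{h_b+(b-\theta)k_b^\rho\}-x\hat s(b),$$

for which $Z(\hat\theta)=\hat\sigma_1(T_\rho-x)$. Move its argument from $\hat\theta$ to $t+xL/n$, and then to $t$. By (A8), (A10) and Lemma 2(iv),

$$\hat\sigma_1(T_\rho-x)=n^{1/2}U(H)+U(\chi_L)+O_\prec(n^{2\epsilon}R).\tag{A11}$$

Here $H$ is the kernel of Lemma 5(i) with $j=1$, and

$$\chi_u=x\sigma(k^\rho_{t+xu/n}-k_t^\rho)-x^2s'u/n.$$

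We truncate $u$ at $\pm n^\epsilon$, so that $\chi_u$ satisfies the conditions of Lemma 4. The same steps with $k^\circ$ give, for an admissible $H_\circ$,

$$\sigma_1(T_\circ-x)=n^{1/2}U(H_\circ)+O_\prec(n^{-1}+n^{-1/2}|T_\circ-x|).\tag{A12}$$

The part of the error in (A11) that is proportional to $|T_\rho-x|$ cannot change the sign of the left side. Lemmas 4 and 5 therefore give

$$\mathrm{pr}(T_\rho\le x)=\Phi\{x+\Omega_P(x)\}+O(n^{-1-\gamma}),\tag{A13}$$

where $M_P(x)=n^{1/2}P^2m_{\theta,t}/s(P,t)$ and

$$\Omega_P(x)=-(1+c_1xn^{-1/2})M_P(x)+n^{-1/2}\{q_0(x;P,t)-x^2C(P,t)\}+n^{-1}\pi(x).$$

By (A9) and (A10),

$$\Omega_P(x)\prec n^{-1/2},\qquad\Omega_P(x)-\Omega_P(x')\prec n^{2\epsilon}(n^{-1/2}|x-x'|+n^{-3/2}).\tag{A14}$$

To remove the truncation we count close pairs. Put

$$N_P(t)=n^2P^2\{0<|y-y'|\le2\rho,\ |y-t|\le n^{-1+\epsilon/4}\},$$

$$N_P'=1+n^2P^2\{0<|y-y'|\le n^{-3/2},\ |y|\le n^{-1/2+\epsilon/8}\}.$$

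**Lemma 6.** *Let $\bar x=|x|+n^{-1/2}$, and suppose that*

$$\tilde x=x+n^{-1/2}S(e)+O_\prec(\bar xn^{-1+\epsilon}+n^{-1}+n^{-1/2}|T_\circ-x|),$$

*where $\sup|e|\prec1$ and $|e|_2\prec\bar xn^{-1/4}$. The probability that $T\ne T_\rho$ and $\tilde x$ lies in the closed interval between them is*

$$O_\prec\{n^{-1}N_P(t)+n^{-1-\epsilon/4}N_P'\}.$$

*Proof.* On this event, let the untied pair $(X_i,X_j)$ minimise $r_{\hat\theta}$, with minimum $r<\rho$. By regularity of $\hat P$, only $O_\prec(1)$ pairs have $r_{\hat\theta}<1/n$, so $U(k_{\hat\theta}-k^\circ_{\hat\theta})\prec n^{-2}/r$.

The statistics $T_\circ,T_\rho,T$ have a common sign and nondecreasing moduli. Hence $|T_\circ|\le|\tilde x|\prec\bar x$. Put

$$w_1=n^{1/2}r,\qquad w_2=\bar xn^{-2}/r,\qquad w=\max(w_1,w_2)\ge\bar x^{1/2}n^{-3/4}.$$

Then $T_\circ-\tilde x\prec w_2$ and $T_\circ-x\prec w$. From (A8) and Lemma 2(ii),

$$X_i-t-xL/n\prec n^{-1/2}w,\qquad n^{1/2}U(h_{X_i})\prec w_1+n^{-3/2}.\tag{A15}$$

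If $w_2\le w_1$, then $w\le n^{-1/2}$. Since $w_2\ge\bar xn^{-1+\epsilon}$, (A12) gives in that case

$$n^{1/2}U(H_\circ)-\sigma_1n^{-1/2}S(e)\prec w_2+n^{-1}.\tag{A16}$$

The left side has an admissible kernel.

Split the range of $r$ into $(0,n^{-2}]$ and $O(\log n)$ dyadic intervals. In each case take a union bound over pairs, condition on $(X_i,X_j)$ and use (A5). By (A15) or (A16), an admissible statistic is confined to an interval of length $O_\prec\{\min(w_1,w_2)+n^{-1}\}$.

If $|x|<n^{-1/2}$ or $r\le n^{-2}$, this length is $O_\prec(n^{-1})$. Otherwise (A15) also confines $L$ to an interval of length $O_\prec(n^{1/2}w/|x|)$, and $n^{-1/3}\prec n^{1/2}w/|x|$. Since $w_1w_2=\bar xn^{-3/2}$, the conditional probability is $O_\prec(n^{-1})$ in every case. Pairs with $|X_i-t|\le n^{-1+\epsilon/4}$ thus contribute $O_\prec\{n^{-1}N_P(t)\}$.

For the other pairs, the first relation in (A15) forces $r\prec n^{-3/2-\epsilon/4}$. Such pairs are counted by $N_P'$, because $\hat\theta\prec n^{-1/2}$. The second relation in (A15) then has conditional probability $O_\prec(n^{-1-\epsilon/4})$. □

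For $P=F$ we have $N_F(t)=O(n^{-3\epsilon/4})$ and $N_F'=O(n^{\epsilon/8})$. Thus (A13) holds for $T$ with remainder $O_\prec(n^{-1-\epsilon/8})$. Under $(H_\nu)$, Lemma 1 gives $t=n^{-1/2}x\sigma+O\{(1+x^2)/n\}$ and

$$n^{1/2}F^2m_{0,t}=n^{1/2}\int_0^t\{v(t)-v(u)\}\,du+O\{(1+|x|)^K/n\}.$$

Hence $\Omega_F(x)=n^{-1/2}q(x)+O\{(1+|x|)^K\delta_n\}$. This proves (2).

### A.5. *Proof of part (d)*

Let $P=F$. We may assume that $0\le\nu<\frac12$, where $\nu=0$ means that $f$ is only bounded. Write

$$\epsilon_n=n^{-1-\nu/2+K\epsilon}+n^{-1-\epsilon/8}.$$

If $\nu>0$, choose $\epsilon$ so small that the second term dominates. By Lemma 1, $\Gamma_n\prec n^{-(1+\nu)/2}$.

*Step 1: An approximate bootstrap quantile.* By continuity, choose $x$ with $x+\Omega_F(x)=z$. Then $x-z\prec n^{-1/2}$. Put

$$\Delta=\Omega_{\hat F}(x)-\Omega_F(x),\qquad\tilde x=x-\Delta.$$

If $\nu>0$, then (A9) and Lemmas 1(iii) and 2(iii) give, for $Q=F$ and $Q=\hat F$,

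$$M_Q(x)=n^{-1/2}Dx^2+O_\prec(n^{-(1+\nu)/2}).\tag{A17}$$

Thus $\Delta\prec n^{-(1+\nu)/2}$, a bound that also holds for $\nu=0$. By (A14),

$$\tilde x+\Omega_{\hat F}(\tilde x)=z+O_\prec(\epsilon_n).\tag{A18}$$

*Step 2: Expansion of $\Delta$.* Put $t_0=n^{-1/2}z\sigma$, $t_1=t_x(F)$, $t_2=t_1+n^{-1/2}x\sigma(F,2t_1)$ and $\hat t_2=t_x(\hat F)$. Then $t_1-t_0$ and $t_2-2t_0$ are $O_\prec(n^{-1})$. By (A8) and Lemma 2(iii),

$$\hat\theta=t_1+xL/n+O_\prec(R),\qquad\hat t_2=t_2+2xL/n+O_\prec(R).\tag{A19}$$

Let $m=m_{t_1,t_2}-F^2m_{t_1,t_2}$. We have $\|m\|\prec n^{-1/2+\epsilon}$, $F^2|m|\prec n^{-1}$ and $\sup|g_m|\prec n^{-1/2}$, whence $|g_m|_2\prec n^{-3/4}$.

Use (A9), (A10), (A19) and the bound $Q^2|\bar k_{b'}-\bar k_b|\prec|b'-b|+n^{-1+\epsilon}$. They give

$$\Delta=-\Gamma_n-\sigma_1^{-1}n^{1/2}U(m)+O_\prec(n^{-1+\epsilon}+R).\tag{A20}$$

By (A2), $n^{1/2}U(m)$ may here be replaced by $S(g_m)$. So if $z\ne0$, $\tilde x$ satisfies the hypothesis of Lemma 6, with centre $x+\Gamma_n$ and $e=n^{1/2}g_m/\sigma_1$. If $z=0$, the first bound in (A9) gives $\Delta\prec n^{-1}$, and the hypothesis holds with $e=0$.

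For $\nu>0$ we refine (A20). Let $\chi_u'$ be $x\sigma(\bar k_{t_2+2xu/n}-\bar k_{t_2})$ minus its $F^2$-mean, with $u$ truncated as before. Apply (A10) with $Q=\hat F$, multiplied by $n^{1/2}$. Its first term contributes $-v'(0)z^2\sigma L/n$, and the mean of its second contributes $2v'(0)z^2\sigma L/n$. Here we use Lemmas 1(iii) and 2(iii), and $F^2|k_t-k_t^\rho|=O(\rho)$. Thus

$$n^{1/2}\hat F^2m_{\hat\theta,\hat t_2}=n^{1/2}F^2m_{t_1,t_2}+n^{1/2}U(m)+U(\chi_L')+v'(0)z^2\sigma L/n+O_\prec(\epsilon_n+n^{2\epsilon}R).$$

Next split $v(t)$ into its linear part and a remainder with derivative $O(|t|^\nu)$. In the contribution of the remainder, arguments may be moved by $O_\prec(n^{-1})$ at cost $O_\prec(\epsilon_n)$. Since $\Gamma$ annihilates the linear part,

$$n^{1/2}F^2(m_{t_1,t_2}-m_{0,t_1})=\sigma_1\Gamma_n+\tfrac12n^{-1/2}z^2v'(0)\{\sigma(F,2t_0)^2-\sigma(F,t_0)^2\}+O_\prec(\epsilon_n).$$

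Adding the term $v'(0)z^2\sigma L/n$ changes $\sigma(F,2t_0)$ in this formula into $\sigma(\hat F,2t_0)$.

Let $\tilde q$ be the functional $q(z)$ with the factor $(\partial_tv)(P,0)$ in $D$ held fixed at $v'(0)$. Divide by the values of $s$ in $M_{\hat F}$ and $M_F$, and collect terms. The smooth terms in $\Delta$ sum to $n^{-1/2}\{\tilde q(\hat F,2t_0)-\tilde q(F,t_0)\}$. By Lemmas 1 and 2(iii), therefore,

$$\Delta=-\Gamma_n-\frac{n^{1/2}U(m)+U(\chi_L')}{\sigma_1}+\frac{z\sigma\,\partial_t\tilde q+S(e_{\tilde q})}n+O_\prec(\epsilon_n+n^{2\epsilon}R).\tag{A21}$$

*Step 3: The truncated statistic.* Note that $n^{2\epsilon}R\prec\epsilon_n+n^{-1/4}|T_\rho-\tilde x|$. For $\nu>0$, adding $\hat\sigma_1\Delta$ to (A11) gives

$$\hat\sigma_1(T_\rho-\tilde x)=n^{1/2}U(H+\chi)+U(\chi_L-\chi_L')+O_\prec(\epsilon_n+n^{-1/4}|T_\rho-\tilde x|),\tag{A22}$$

where $\chi$ is the kernel for which

$$n^{1/2}U(\chi)=-\sigma_1\Gamma_n-n^{1/2}U(m)+n^{-1}\sigma_1\{z\sigma\,\partial_t\tilde q+S(e_{\tilde q})\}.$$

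Since $F^2\chi_u'=0$, Lemmas 4 and 5(ii) show that $\mathrm{pr}(T_\rho\le\tilde x)$ equals, up to $O_\prec(\epsilon_n)$, the value of $\Phi$ at

$$z+\Gamma_n-n^{-1}z\{\sigma\,\partial_t\tilde q+\sigma_1^{-1}F(ge_{\tilde q})\}+z\sigma_1^{-2}F(gg_m).$$

The expression in braces is $\dot{\tilde q}$. By Lemma 1(iii),

$$F(gg_m)=2F^2\{g(y)m\}=n^{-1}z^2\sigma^2\,\partial_tF^2\{g(y)k_t\}|_{t=0}+O_\prec(\epsilon_n).$$

Also $\partial_u\partial_tv(F_u,t)=2\sigma_1^{-1}\partial_tF^2\{g(y)k_t\}$ at $u=t=0$. Hence $\sigma_1^{-2}F(gg_m)=n^{-1}\{\dot{\tilde q}-\dot q(z)\}+O_\prec(\epsilon_n)$, and

$$\mathrm{pr}(T_\rho\le\tilde x)=\Phi\{z+\Gamma_n-n^{-1}z\dot q(z)\}+O_\prec(\epsilon_n).\tag{A23}$$

For $\nu=0$, use (A20) in place of (A21), together with $F(gg_m)\prec n^{-1}$. This gives (A22) without $\chi_L'$ and the terms in $\tilde q$, and (A23) without the term in $\dot q$.

*Step 4: Return to $T$ and $\hat x$.* Apply (A13) and Lemma 6 with $P=\hat F$, at points within $O_\prec(n^{-1/2})$ of $x$. Formula (A2), applied to the symmetrised indicator in $N'$, gives $N'_{\hat F}\prec n^{\epsilon/8}$. Regularity gives $N_{\hat F}\prec n^{\epsilon/4}$.

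Moreover, the relevant values of $N_{\hat F}$ vanish outside the event $\mathcal B$ that some observation within $2n^{-1+\epsilon/4}$ of $\hat t_2$ has another observation within $2\rho$ of it. By (A14) and (A18), therefore,

$$|\hat x-\tilde x|\le w_a=n^{\epsilon/20}\epsilon_n\ \text{ off }\mathcal B,\qquad|\hat x-\tilde x|\le w_b=w_a+n^{-1+\epsilon/3}\ \text{ on }\mathcal B.$$

By Lemma 6 with $P=F$, the statistics $T$ and $T_\rho$ lie on the same side of each of $\tilde x\pm w_a$ and $\tilde x\pm w_b$, except with probability $O_\prec(n^{-1-\epsilon/8})$. Apart from that amount, $|\mathrm{pr}(T<\hat x)-\mathrm{pr}(T_\rho\le\tilde x)|$ is at most

$$\mathrm{pr}(|T_\rho-\tilde x|\le w_a)+\mathrm{pr}(\mathcal B,\ |T_\rho-\tilde x|\le w_b).$$

By (A22) and (A6) these terms are $O_\prec(w_a)$ and $O_\prec(w_b)$. The coverage probability is $\mathrm{pr}(T\ge\hat x)$ and $\epsilon$ is arbitrarily small, so the case $\nu=0$ proves (4).

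Let $\nu>0$. On the second event, (A19) gives $\hat t_2-t_2\prec n^{-1}$. The close pair then lies within $3n^{-1+\epsilon/4}$ of the nonrandom point $t_2$. The expected number of such pairs is $O(n^{-3\epsilon/4})$. Conditioning on the pair and using (A6) bounds the second probability by $O_\prec(n^{-3\epsilon/4}w_b)=O_\prec(n^{-1-5\epsilon/12})$. Together with (A23) and $\Gamma_n^2\prec n^{-1-\nu}$, this proves (5) and completes the proof of Theorem 1. □

### A.6. *Proof of Theorem 3*

Take $\nu<\frac12$. In this proof a random $o(1)$ term exceeds any fixed positive bound only with negligible probability.

Since $\sup|\tilde F-\hat F|=O(n^{-1})$, the distribution $\tilde F$ is regular, and integration by parts gives $v(\tilde F,t)-v(\hat F,t)\prec n^{-1}$. Hence (A17) holds for $Q=\tilde F$, uniformly in bounded $x$. Regularity alone gives $N_{\tilde F}\prec n^{\epsilon/4}$ and $N'_{\tilde F}\prec n^{1/2+\epsilon/8}$. By (A13) and Lemma 6, the conditional law of $n^{1/2}(\hat\theta^*-\theta_{\tilde F})/\hat\sigma^*$ therefore obeys (2), for bounded $x$, with remainder $o(n^{-1/2})$.

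Also $\hat\sigma^*-\sigma\prec n^{-1/4}$ unless a resampled pair has $r_{\hat\theta^*}\le n^{-7/4}$. By the second relation in (A15) and by (A5), this exception has conditional probability $O_\prec(n^{-11/10}N'_{\tilde F})=o(n^{-1/2})$.

It remains to find $\theta_{\tilde F}-\hat\theta$. Let $h_t^+$ be $h_t$ with the diagonal values $2^{-1/2}\mathrm{sgn}(y-t)$ restored, and put $b=2^{-1/2}\{1-2F(0)\}$. Then $n\hat F^2h^+_{\hat\theta}=b+o(1)$. Furthermore,

$$n(\tilde F^2-\hat F^2)h^+_{\hat\theta}=-\int n\{\tilde F(y)-\hat F(y)\}\,d\varphi(y),\qquad\varphi(y)=(\tilde F+\hat F)h^+_{\hat\theta}(y,\cdot).$$

The map $(t,y')\mapsto h_t^+(\cdot,y')$ is bounded in total variation, and continuous in that norm for $y'\ne t$. Thus $\varphi-g$ has total variation $o(1)$.

At the point a fraction $u$ of the way along the $i$th gap, $n(\tilde F-\hat F)=u-1+i/n+O(n^{-1})$. Since $f>0$, the gaps shrink uniformly on compact sets, so this bounded function converges weakly to $F-\frac12$. The integral above, with its sign, therefore tends to

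$$-\int(F-\tfrac12)\,dg=Fg-\tfrac12\{g(\infty)+g(-\infty)\}=0.$$

Hence $n\tilde F^2h_{\hat\theta}=b+o(1)$, and Lemma 2 gives $n(\theta_{\tilde F}-\hat\theta)=b/v_0+o(1)$. Centring at $\hat\theta$ thus raises the bootstrap quantile by $n^{-1/2}\{b/\sigma_1+o(1)\}$. The theorem now follows from (2). □
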